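# The First-Order Reduction of Attention Topology Has Three Worst-Case Rates, Tight up to Logarithms on Long Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological features used for hallucination detection, including the score of TOHA, agree with statistics of single rows and columns of a causal attention matrix up to an error called the coning defect (Anonymous, 2026). We determine how much of this error better statistics can remove. Let each of $N$ tokens compress its row and its column into $b$ bits, by any rule and with shared randomness; for TOHA, $N-1$ is the response length. Put $\bar\delta=\min\{\delta,1/b\}$. In the worst case over heads with defect at most $\delta$, the best achievable error is $\bar\delta/b^2$ for TOHA's score, $\bar\delta/b$ for the 0D barcode, and $\bar\delta$ for the barcode in any fixed positive degree. These rates are tight up to powers of $\log(N/\delta)$ when $b$ lies between $\mathrm{polylog}(N/\delta)$ and a small multiple of $N^{1/3}/\log N$. In a fixed positive degree, the best error is exactly $\delta/4$ as long as $b$ is below a small multiple of $\min\{N,1/\delta\}$. For every $\delta>0$, computing TOHA exactly takes $\Omega(N^{1/3})$ bits per token. For every $\delta>0$ and large $N$, there is also a synthetic distribution of labeled heads on which TOHA has AUC at least 0.99, while no detector that reads a small multiple of $N^{1/3}/\log N$ bits per token exceeds 0.51.

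## 1 Introduction

Several hallucination detectors turn an attention matrix into a weighted graph and compute its persistent homology. TOHA (Bazarova et al., 2026), for example, measures a minimum spanning forest that attaches the response to the prompt. Anonymous (2026) showed that these features are close to *first-order statistics*, which need only one row or column of the matrix. The error is bounded by the *coning defect*, and it vanishes when the defect does. On long retrieved contexts the defect is usually positive: that paper reports a median of 0.34 for TOHA. Yet the first-order score still ranks examples almost as TOHA does.

This suggests that the bound might be an artifact of the statistic chosen. Perhaps a few better statistics reproduce the topology exactly, at least when the defect is small. The question needs a budget, since the rows in full are the matrix itself. We therefore allow $b$ bits per token and ask for the smallest error over *all* ways of using them.

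**Contributions.**

1. **Three rates** (§3). We find the best worst-case error for TOHA and for barcodes in every fixed degree, as a function of the budget and the defect. The bounds match up to logarithmic factors for $\mathrm{polylog}(N/\delta)\le b\le cN^{1/3}/\log N$, with $c$ a small constant (Theorem 1).
2. **An exact threshold for loops** (§3). In positive degree, the known error $\delta/2$ can be brought arbitrarily close to $\delta/4$ without reading the matrix. In a fixed degree, any error $\varepsilon<\delta/4$ costs $\Omega(\min\{N,1/\varepsilon\})$ bits per token.
3. **A detection gap at every positive defect** (§§3–5). On a synthetic distribution of long heads, TOHA is almost perfect and every short first-order summary is almost useless (Theorem 2). Exact evaluation of TOHA needs $\Omega(N^{1/3})$ bits per token (Corollary 1).
4. **A guarantee without a sink** (§3). The sink attention and the $s$ largest entries of every row and column determine TOHA to within $(s+1)^{-2}$ on every head (Proposition 1).

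## 2 Background and Related Work

**Topology of attention.** Barcodes of attention graphs were introduced by Kushnareva et al. (2021). Binkowski et al. (2026) connected attention-based detectors to attention sinks. The closest earlier work is Anonymous (2026). It bounds the error of particular statistics and gives an example attaining its bound on bar lengths. It gives no lower bound against other statistics.

**Graph sketching.** Our summaries are protocols in the distributed sketching model (Becker et al., 2011), applied to row-stochastic weights. Our randomized upper bound uses the connectivity sketch of Ahn et al. (2012), who also approximated spanning tree weights by sketching at several thresholds. Handling small components exactly and bounding the number of large ones follows Chazelle et al. (2005).

Nelson & Yu (2019) proved an $\Omega(\log^3N)$ bound for sketching spanning forests. Robinson & Tan (2026) proved polynomial bounds when the error probability is superpolynomially small. Our bounds are for constant error probability and weighted graphs. We borrow the layout of Nelson and Yu, in which a vertex has private leaves and also edges into a small shared set. Our handles resemble the vertex copies of Holm & Lolck (2026). The lower bound for loops adapts the triangle-detection reduction of Becker et al. (2011; 2014).

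**Lower-bound tools.** Lemma 2 uses the chain-rule argument for augmented indexing (Miltersen et al., 1998). Lemma 3 follows the Fourier method for hidden matchings (Gavinsky et al., 2007; Verbin & Yu, 2011), with masks drawn from two distributions as in Chou et al. (2024). It is known that OR can separate distributions on $r$ bits that agree on every $\Theta(\sqrt r)$ coordinates (Bogdanov et al., 2016); we give an explicit pair. The new step is to combine these tools within the unit attention budget, so as to hide an average over nearly linearly many vertices.

## 3 Theory: The bit budget sets the error of the reduction

A *head* is a lower-triangular, row-stochastic matrix $A$ on tokens $0,\dots,N-1$, with $N\ge2$. Token $0$ is the *sink*. For $v<u$, the edge $uv$ has weight $A_{uv}$ and length $1-A_{uv}$. We write $\mathrm{dgm}_k(A)$ for the degree-$k$ Vietoris–Rips barcode of these lengths over a field, and $d_B$ for bottleneck distance. Logarithms are to base 2.

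The coning defect is
$$\delta_0(A)=\max_{1\le v<u}\big[A_{uv}-\min(A_{u0},A_{v0})\big]_+ .$$
For $\delta\in(0,1]$, let $\mathcal A_N(\delta)$ be the set of heads with $\delta_0(A)\le\delta$. Thus $\mathcal A_N(1)$ contains every head.

Let $W(A)$ be the largest weight of a spanning tree. With prompt $\{0\}$, TOHA's score is
$$d(A)=1-\frac{W(A)}{N-1}.$$
Remark 1 covers longer prompts.

**Fact 1.**

*(a) The finite deaths in $\mathrm{dgm}_0(A)$ are the lengths of the edges of a maximum-weight spanning tree* (Gower & Ross, 1969).

*(b) Changing every edge weight by at most $\varepsilon$ moves every barcode by at most $\varepsilon$ in $d_B$* (Cohen-Steiner et al., 2007).

*(c) Every bar of degree $k\ge1$ has length at most $\delta_0(A)$* (Anonymous, 2026, Theorem 1).

**Definition 1 (First-order summary).** A *$b$-bit summary* assigns to each token $u$ a message in $\{0,1\}^b$. The message is an arbitrary function of $u$, row $u$, column $u$ and a shared random string independent of $A$. An *estimator* is a function of the $N$ messages and that string. All these functions may depend on $N$, $b$ and $\delta$.

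Let $\mathrm{err}_d$ be the infimum of the $\varepsilon$ for which some summary and estimator recover $d(A)$ to within $\varepsilon$, with probability at least $2/3$, for every $A\in\mathcal A_N(\delta)$. Define $\mathrm{err}_k$ in the same way for $\mathrm{dgm}_k(A)$ in $d_B$.

The definition includes finite-precision sink attention, row maxima, entropies and learned row or column features. Our lower bounds let a message use its row and column jointly. Our upper bounds use only functions of a single row or a single column. Put
$$\bar\delta(b)=\min\{\delta,1/b\},\qquad \Lambda=\log(N/\delta).$$

**Theorem 1 (First-order rates).** *There is an absolute constant $C$ such that the following hold for $1\le b\le N$ and $\delta\in(0,1]$. All implied constants are absolute.*

*(a) If $b\ge C\Lambda^4$, then for every $k\geq1$*
$$\mathrm{err}_d=O\Big(\Lambda^{12}\,\frac{\bar\delta(b)}{b^2}\Big),\qquad 
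\mathrm{err}_0=O\Big(\Lambda^{8}\,\frac{\bar\delta(b)}{b}\Big),\qquad 
\mathrm{err}_k=O\big(\Lambda^4\,\bar\delta(b)\big).$$

*(b) If $N\ge C(b\log N)^3$, then $\mathrm{err}_d=\Omega\big(\bar\delta(b)/(b^2\log^6N)\big)$.*

*(c) If $N\ge10^6b^3$, then $\mathrm{err}_0=\Omega\big(\bar\delta(b)/b\big)$.*

*(d) If $k\ge1$ and $N\ge150b+2k+2$, then*
$$\frac14\min\Big\{\delta,\frac1{150b+2k}\Big\}\le\mathrm{err}_k\le\frac\delta4 .$$
*The upper bound uses no messages.*

*Proof sketch (full proof in Appendix A.6).* Part (a) follows from Proposition 2 below. For (b) and (c), a row spreads its attention over more weight levels than its message can describe. The levels are about $\bar\delta(b)/b$ apart, and the row cannot tell which of them decides the spanning tree. This gives the 0D rate. Each deciding edge needs about $b$ supporting tokens, so TOHA's average loses a further factor $b$. For (d), a single added token tests whether a chosen edge exists, by creating either a triangle or a loop. □

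Table 1 restates the theorem. It includes the bounds of Anonymous (2026) for comparison.

Table 1: **Error and cost of the reduction**, ignoring powers of $\Lambda$, for fixed $k\geq 1$ and $\varepsilon\le\delta$. The last column is the length at which the lower bounds apply.

| Quantity | Earlier error bound | Best error with $b$ bits | Bits for error $\varepsilon$ | Length |
|---|---|---|---|---|
| TOHA | $\delta$ | $\min\{\delta/b^2,\ b^{-3}\}$ | $\min\{(\delta/\varepsilon)^{1/2},\ \varepsilon^{-1/3}\}$ | $N\gtrsim b^3$ |
| $\mathrm{dgm}_0$ | $\delta/2$ | $\min\{\delta/b,\ b^{-2}\}$ | $\min\{\delta/\varepsilon,\ \varepsilon^{-1/2}\}$ | $N\gtrsim b^3$ |
| $\mathrm{dgm}_k$ | $\delta/2$ | $\min\{\delta,\ b^{-1}\}$ | $0$ if $\varepsilon>\delta/4$; $\ 1/\varepsilon$ if $\varepsilon<\delta/4$ | $N\gtrsim b$ |

**Corollary 1 (Exactness is fragile).** *Let $\delta>0$. A $b$-bit summary, $b\geq1$, from which $d(A)$ is computed exactly with probability at least $2/3$ for every $A\in\mathcal A_N(\delta)$ has $b>N^{1/3}/100$.*

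At defect zero, by contrast, one entry per row determines $d(A)$. The corollary also gives an $\Omega(N^{1/3})$ bound for exact minimum spanning tree weight in the general sketching model.

**Small errors can carry the whole signal.** A detector only has to rank examples, so one could hope that approximation errors do not matter. The next theorem rules this out in the worst case.

**Theorem 2 (Detection gap).** *For each $\gamma\in(0,1/10]$ there are $c_\gamma,C_\gamma>0$ with the following property. Let $\delta\in(0,1]$, $b\ge1$ and $N\ge C_\gamma(b\log N)^3$. There are distributions $\mathcal D_0,\mathcal D_1$ on $\mathcal A_N(\delta)$, a threshold $\theta$, and a gap*
$$\Delta\ge \frac{c_\gamma\,\bar\delta(b)}{b^2\log^6N}$$
*such that:*

*(a) $\Pr_{\mathcal D_0}[d\le\theta]\ge1-\gamma$ and $\Pr_{\mathcal D_1}[d\ge\theta+\Delta]\ge1-\gamma$;*

*(b) for every $b$-bit summary and every value of the shared string, the laws of the tuple of messages under $\mathcal D_0$ and $\mathcal D_1$ are within total variation distance $\gamma$.*

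*In particular, $d$ has AUC at least $1-2\gamma$, and every score computed from a $b$-bit summary has AUC at most $\frac12+\gamma$.*

The distributions are built in §§4–5, and the proof is completed in Appendix A.5.

**The upper bounds are explicit.** For $u\ge1$, call $\{uv:1\le v<u\}$ and $\{vu:v>u\}$ the two *lines* of $u$. Order all edges by decreasing weight, breaking ties in a fixed way. An edge is *$s$-listed* if it meets the sink or is among the first $s$ edges of some line.

**Proposition 1 (Lists).** *For $s\ge0$, let $d^{(s)}$ be the score computed from the $s$-listed edges alone. Every head satisfies*
$$0\le d^{(s)}-d(A)\le\frac{1}{s+1}\min\Big\{\delta_0(A),\frac1{s+1}\Big\}.$$

At $s=0$ this is essentially the bound of Anonymous (2026). At $s=9$ the error is at most $0.01$, whatever the defect or the length. Randomized sketches gain another factor of $s$.

**Proposition 2 (Lists and sketches).** *For $1\le s\le N$ there is an $O(s\Lambda^4)$-bit summary that, on each head in $\mathcal A_N(\delta)$ and with probability at least $2/3$, recovers:*

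- *$d$ to within $2\bar\delta(s)/s^2$;*
- *$\mathrm{dgm}_0$ to within $\bar\delta(s)/s$;*
- *every $\mathrm{dgm}_k$ to within $2/s$.*

*Proof sketch (full proofs in Appendix A.1).* An unlisted edge of the spanning tree joins two components of more than $s$ tokens each, so such edges are rare. They are also light. Connectivity sketches locate their weights on a grid, and the defect confines each line to $O(s)$ grid points. □

**Remark 1 (Longer prompts).** For a prompt $P$ and response $R$, replace the prompt by one token that receives $\max_{v\in P}A_{uv}$ from each $u\in R$, and move the remaining prompt attention to the diagonal. This gives a head on $N=|R|+1$ tokens. Its score is TOHA's $d(R,P)$, and its defect is the prompt-level defect $\delta_P$ (Anonymous, 2026, Proposition 1). Our upper bounds never read column $0$ as a whole or the diagonal, so they carry over. Our lower bounds carry over by adding prompt tokens that attend only to themselves and receive no other attention.

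## 4 Setup of the hard heads

**Tokens.** Fix a number of levels $L\ge2$, and suppose $n=\lfloor (N-1)/(4L+8)\rfloor\ge1$. In causal order, the head consists of:

- the sink;
- $2nL$ *pool* tokens $(\ell,c,\xi)$, with $\ell\in[L]$, $c\in\mathbb Z_n$ and $\xi\in\{\pm1\}$;
- $2n$ *handles* and then $2n$ *probes*, each indexed by $(i,\xi)\in\mathbb Z_n\times\{\pm1\}$;
- $N'=N-1-2nL-4n$ *padding* tokens. Note that $N'\ge2nL+4n$.

**Weights.** Put
$$h=\frac{\min\{\delta,1/(L+1)\}}{2L+1},\qquad w_\ell=\big(2(L-\ell)+1\big)h\quad(0\le\ell\le L).$$
Then $w_0=\min\{\delta,1/(L+1)\}$, and consecutive levels are $2h$ apart.

**Hidden data.** Draw independently and uniformly a *deciding level* $t\in[L]$, shifts $\sigma\in\mathbb Z_n^L$, and signs $X\in\{\pm1\}^{\mathbb Z_n\times[L]}$. Define the addresses
$$c_{i\ell}=\begin{cases}\sigma_\ell+i,&\ell<t,\\ \sigma_\ell,&\ell\ge t.\end{cases}$$
Probes will thus use private pool tokens at levels $\ell<t$ and shared ones at levels $\ell\geq t$. We call the shared tokens $(\ell,\sigma_\ell,\pm1)$, $\ell\ge t$, the *hubs*.

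**Query.** A query $Q$ is a list of $m$ groups, each consisting of $r$ pairs $(i,\xi)$. All $mr$ indices $i$ are distinct. A group is *silent* if $X_{it}\ne\xi$ for each of its pairs. Let $Z$ be the number of silent groups.

**Attention.** The nonzero off-diagonal entries are as follows. Each row puts its remaining mass on the diagonal.

1. Probe $(i,\xi)$ gives $w_0$ to handle $(i,\xi)$. For each $\ell\in[L]$, it gives $w_\ell+h\,\mathbf 1[X_{i\ell}=\xi]$ to pool token $(\ell,c_{i\ell},\xi)$.
2. Every pool token with $\ell\ge t$ gives $w_0$ to the sink.
3. Within each group, every handle other than the earliest gives $w_0$ to the earliest. Handles in no group give $w_0$ to the sink.
4. Every padding token gives $a(t)$ to the sink. The number $a(t)\in[1-w_0,1]$ is fixed in Appendix A.2 so that the score does not depend on $t$.

## 5 Results on the hard heads

### 5.1 The score counts silent groups

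**Lemma 1.** *The matrix of §4 belongs to $\mathcal A_N(\delta)$, and*
$$d(A)=d_*+\frac{hZ}{N-1},\qquad d_*=1-\frac{N'}{N-1}.$$
*For fixed parameters, its 0D barcode depends only on $(t,Z)$. Barcodes with the same $t$ and different $Z$ are at bottleneck distance at least $h$.*

The heavy edges collect each group into one component. That component reaches the sink's component through a hub of level $t$, with weight $w_t$ if the group is silent and $w_t+h$ otherwise.

### 5.2 The messages say little about the deciding level

Write $X_t=(X_{it})_i$, and let $X_{<t}$ be the earlier columns. We use $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information. Fix a deterministic $b$-bit summary, and let
$$V=\big(t,\ \sigma,\ X_{<t},\ \text{messages of the probes and hubs}\big).$$

**Lemma 2.** *The variable $V$ is a function of $(t,\sigma,X)$, and all $N$ messages are a function of $(V,Q)$. Moreover,*
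$$\mathsf H(X_t\mid V)\ge(1-\eta)n,\qquad \eta=\frac{2b}L+\frac{2Lb}n .$$

A probe sees uniformly random addresses whatever $t$ is, so it must spread its message over all levels. The hubs can see which level matters to them, but there are too few of them.

### 5.3 A little information does not reveal the count

Lemma 2 alone hides a single sign, which is enough for the 0D barcode. TOHA is an average, and an average can often be estimated from a small sample. We therefore choose groups whose silence cannot be predicted from a few of their members.

Fix $q\ge4$, and set $r=q^2$ and $m=\lfloor n/(2r)\rfloor$. For a label $y\in\{0,1\}$, define a law $\mu_y$ on $\{\pm1\}^r$ in two steps. First draw $\varphi$ uniformly from
$$\{(2j+1-y)\pi/q:\ 0\le j<q\}.$$
Then draw $r$ independent signs, each with mean $-\cos\varphi$.

To draw a query with label $y$ from a vector $x\in\{\pm1\}^n$, choose $m$ disjoint $r$-tuples $I_1,\dots,I_m$ of distinct indices uniformly at random. Independently, draw masks $a_1,\dots,a_m$ from $\mu_y$. The signs of group $j$ are the coordinatewise product $x_{I_j}a_j$. When $x=X_t$, group $j$ is silent exactly if $a_j=(-1,\dots,-1)$.

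**Lemma 3.**

*(a) The all-minus mask has probability at least $1/q$ under $\mu_1$ and at most $1/(5q)$ under $\mu_0$.*

*(b) Let $n\ge500q^3$. Let $(x,V)$ be a finitely supported random pair with $x\in\{\pm1\}^n$ and $\mathsf H(x\mid V)\ge(1-\eta)n$. Draw $Q$ from $x$ using fresh randomness. The laws of $(V,Q)$ for the two labels are within total variation distance*
$$1000\,q\,(\eta+1/n)+n4^{-q}.$$

The two mask laws have the same Fourier coefficients below degree $q$. High entropy makes the coefficients of larger degree negligible on a random tuple. The proofs of Lemmas 1–3 are in Appendices A.2–A.4.

## 6 Discussion

**What first-order statistics can recover.** The reduction of Anonymous (2026) can be improved a great deal for TOHA: with no assumption on the sink, the error falls like $b^{-3}$, up to logarithms. It improves less for the 0D barcode and least for loops. On long sequences, no short summary makes it exact at a positive defect. By Theorem 2, the close agreement in AUC observed on real heads reflects the data and does not follow from a small defect.

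**Limitations.** All results concern the worst case, and we ran no experiments. The hard heads have unrestricted head dimension and very uneven sink attention. Their constants are too large to say anything at usual response lengths.

The lower bounds in degree 0 require $N\gtrsim b^3$. We do not determine the rates on shorter sequences, and the cost of exact TOHA may exceed $N^{1/3}$. The logarithmic factors are not optimized. The two degree-0 upper bounds use shared randomness, and we do not know the deterministic rates.

The hard heads contain zeros, but this is inessential. Replace $A$ by $(1-\kappa)A+\kappa U$, where $U$ is uniform causal attention. Each row and column carries the same information as before. The defect stays at most $\delta$, because $\delta_0$ is convex and $\delta_0(U)=0$. The score and the barcodes move by at most $\kappa$, which can be arbitrarily small.

## A Proofs

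Besides Fact 1 and standard properties of entropy, we use two published results.

**Fact 2** (Linear sampling; Jowhari et al., 2011). *There are a random linear map $\Phi$ and a decoder with the following properties. For $z\in\{-1,0,1\}^{N^2}$, the value $\Phi z$ takes $O(\log^3N)$ bits. For each fixed such $z$, with probability at least $1-N^{-10}$, the decoder uses $\Phi z$ to return a nonzero coordinate of $z$ or to report correctly that $z=0$.*

**Fact 3** (Hypercontractivity; O'Donnell, 2014, Chapter 9). *For a real function $g$ on a Boolean cube with the uniform measure, and $\rho\in[0,1]$,*
$$\sum_B\rho^{|B|}\hat g(B)^2\le\big(\mathbb E|g|^{1+\rho}\big)^{2/(1+\rho)}.$$

### A.1 Propositions 1 and 2

For edge weights $w$, write $W(w)$ for the largest weight of a spanning tree.

**Lemma 4.** *Let $w$ be edge weights with $0\le w(uv)\le A_{uv}$, and define the $s$-listed edges using $w$. Every unlisted edge has weight at most $1/(s+1)$. Moreover, some maximum-weight spanning tree $\mathcal T$ has at most $(N-1)/(s+1)$ unlisted edges.*

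*Proof.* An unlisted edge is preceded by $s$ edges of its row, and the row has total weight at most 1. This proves the first claim.

Let $\mathcal T$ be the tree found by Kruskal's algorithm in the fixed edge order. Call a component *large* if it has at least $s+1$ tokens. When an unlisted edge is added, each endpoint has $s$ incident edges that were processed earlier. So both endpoints lie in large components.

A large component that contains no previous large component uses at least $s+1$ tokens not previously in one. Hence at most $N/(s+1)$ such components ever appear. Each merger of two large components reduces their number by one. If there are any such mergers, there are therefore at most $N/(s+1)-1$. □

*Proof of Proposition 1.* Deleting edges cannot increase $W$, so $d^{(s)}\ge d$.

For the other bound, lower the weight of each unlisted edge $uv$ to $\min\{A_{uv},A_{u0},A_{v0}\}$, and call the new weights $w'$. By the definition of the defect and Lemma 4, each weight drops by at most $\min\{\delta_0(A),1/(s+1)\}$.

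An unlisted edge is now no heavier than the two sink edges at its ends. It can therefore be deleted without changing $W(w')$. So $W(w')$ is the optimum over the listed edges. Finally, $W(w')\ge w'(\mathcal T)$, and at most $(N-1)/(s+1)$ edges of $\mathcal T$ were lowered. □

*Proof of Proposition 2.* In this proof, put $\tau=\bar\delta(s)/s^2$ and $h=s\tau$. Let $w$ be the edge weights rounded down to multiples of $\tau$. Each rounded weight takes $O(\Lambda)$ bits. Let $G_\theta$ be the graph of edges with $w\ge\theta$. The *grid* is the set of multiples of $h$ in $(0,1/s]$.

*Step 1: the messages.* Row $u$ sends $w(u0)$. Each line sends its first $s$ edges with their weights.

Now consider a nonempty line of maximum weight $M$. For each grid point $\theta\in(M-2\delta,M]$, it takes the indicator vector of its edges in $G_\theta$, with sign $+$ for a row and $-$ for a column. It sends the images of this vector under $\lceil\log N\rceil$ independent shared copies of $\Phi$.

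These grid points lie in an interval of length at most $2\bar\delta(s)=2sh$, so there are at most $2s+1$ of them. The message length is $O(s\Lambda^4)$.

*Step 2: components at a grid point $\theta$.* The estimator knows which tokens are adjacent to the sink in $G_\theta$. Let $u\geq1$ be any other token, so that $w(u0)<\theta$. By the defect bound, each nonempty line of $u$ has
$$M\le A_{u0}+\delta<w(u0)+\tau+\delta<\theta+2\delta .$$
So either $\theta>M$ and the line's vector is zero, or its sketches were sent. In both cases the estimator knows the sketches of the signed incidence vector of $u$ in $G_\theta$. Summing these vectors over a set of such tokens cancels the internal edges and leaves exactly the edges that exit the set.

Now run Borůvka's algorithm, as in Ahn et al. (2012). Begin with one part consisting of the sink and its neighbors, and with singletons elsewhere. In each round, use a fresh copy of $\Phi$ to find an exiting edge, if one exists, for every part not containing the sink. Merge along these edges.

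The number of parts that neither contain the sink nor are whole components at least halves in each round. After $\lceil\log N\rceil$ rounds, the parts are the components of $G_\theta$.

Sketches are sent for at most $2N(2s+1)\le6N^2$ grid points. At all other grid points, the needed vectors are known to be zero. A union bound over grid points, rounds and parts bounds the failure probability by $6N^4\cdot N^{-10}<1/3$.

*Step 3: degree 0.* Let $w'(e)=w(e)$ for listed edges and $w'(e)=h\lfloor w(e)/h\rfloor$ for unlisted ones. For $\theta>0$, put $\theta'=h\lceil\theta/h\rceil$. Then
$$\{e:w'(e)\ge\theta\}=\{e\text{ listed}:w(e)\ge\theta\}\cup G_{\theta'} .$$
If $\theta'>1/s$, all edges of $G_{\theta'}$ are listed, by Lemma 4. Otherwise Step 2 gives its components. So the estimator knows the components of every threshold graph of $w'$. It therefore knows the 0D barcode of $w'$ and the value $W(w')$.

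Since $h$ is a multiple of $\tau$, we have $0\le A_{uv}-w'(uv)\le h$. Fact 1(b) gives barcode error at most $h$. Lemma 4 gives
$$W(A)\ge W(w')\ge w'(\mathcal T)\ge W(w)-\frac{(N-1)h}{s}\ge W(A)-2(N-1)\tau .$$
So the error in $d$ is at most $2\tau$.

*Step 4: higher degrees.* Keep the listed weights and set all others to zero. Each weight is then within $1/(s+1)+\tau\le2/s$ of its true value. Apply Fact 1(b). □

### A.2 Lemma 1

A probe has $L+1$ nonzero off-diagonal entries, each at most $w_0\le1/(L+1)$. Every other row has at most one. So the matrix is a head. Every off-diagonal entry outside column $0$ is at most $w_0\le\delta$, so its defect is at most $\delta$.

Since $w_0\le1/3$, we have $a(t)\ge1-w_0>w_0$. The edges heavier than $w_t+h$ are therefore:

- the $N'$ padding edges;
- the $2n(L-t+1)$ edges from pool tokens to the sink, of weight $w_0$;
- the $2n-m$ edges in the rows of handles, and the $2n$ edges from probes to handles, all of weight $w_0$;
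- for each $1\le\ell<t$, $n$ edges of weight $w_\ell$ and $n$ of weight $w_\ell+h$.

For the last item, exactly one of the probes $(i,+1)$ and $(i,-1)$ receives the extra $h$ at each level.

At a level $\ell<t$, each pool token is a leaf attached to one probe. So these edges form a forest, whose components are the sink's component and one component for each group. Every other edge of positive weight joins a probe to a hub, and all hubs lie in the sink's component.

Kruskal's algorithm thus takes the whole forest and then the heaviest edge leaving each group. That edge has weight $w_t$ if the group is silent and $w_t+h$ otherwise.

The tree has $2nL+4n$ non-padding edges. Their total weight is $F(t)-hZ$, where $F(t)$ depends only on $t$ and the parameters, and
$$0\le F(t)\le(2nL+4n)w_0\le N'w_0 .$$
Set $a(t)=1-F(t)/N'$, which lies in $[1-w_0,1]$. Then $W(A)=N'-hZ$, and the formula for $d$ follows.

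By Fact 1(a), the 0D barcode depends only on $(t,Z)$. Exactly $Z$ finite bars die at $1-w_t$, and all other finite bars die at or before $1-w_t-h$. Compare two barcodes with the same $t$ and different $Z$. Any matching must pair some bar $[0,1-w_t)$ with a different bar or with the diagonal. The first choice costs at least $h$. The second costs $(1-w_t)/2\ge1/3\ge h$. □

### A.3 Lemma 2

The rows and columns of probes and hubs do not involve $Q$. So $V$ is a function of $(t,\sigma,X)$.

The row and column of a pool token at a level $\ell<t$ are determined by $(t,\sigma,X_{<t})$. Those of the remaining non-hub pool tokens, the handles, the padding tokens and the sink are determined by $(t,\sigma,Q)$. So all messages are a function of $(V,Q)$.

For the entropy bound, let $c_i=(c_{i\ell})_\ell$ and $X^i=(X_{i\ell})_\ell$. No other token attends to a probe. Hence the two probes with index $i$ together send a $2b$-bit string
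$$Y_i=\psi_i(c_i,X^i),$$
where the function $\psi_i$ does not depend on $t$.

Given $(t,\sigma,X_{<t})$, the pairs $(X_{it},Y_i)$ are independent across $i$. Given $t$, the vectors $\sigma$ and $c_i$ determine each other. Therefore
$$\mathsf I\big(X_t;(Y_i)_i\mid t,\sigma,X_{<t}\big)=\sum_i\mathsf I\big(X_{it};Y_i\mid t,c_i,X^i_{<t}\big).$$

For every value of $t$, the vector $c_i$ is uniform on $\mathbb Z_n^L$ and independent of $X$. So $t$ is independent of $(c_i,X^i,Y_i)$. By the chain rule, the $i$-th term equals
$$\frac1L\sum_{\ell=1}^L\mathsf I\big(X_{i\ell};Y_i\mid c_i,X^i_{<\ell}\big)=\frac1L\,\mathsf I(X^i;Y_i\mid c_i)\le\frac{2b}L .$$

We have $\mathsf H(X_t\mid t,\sigma,X_{<t})=n$. The probes lower this by at most $2bn/L$. There are at most $2L$ hubs, and their messages lower it by at most a further $2Lb$. □

### A.4 Lemma 3

*Part (a).* Given $\varphi$, the all-minus mask has probability $\cos^{2r}(\varphi/2)$. Under $\mu_1$, the angle $\varphi=0$ has probability $1/q$, which gives the first bound.

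Under $\mu_0$, the half-angles $(2j+1)\pi/(2q)$ are symmetric about $\pi/2$. Use $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$ and $r=q^2$. The probability is at most
$$\frac2q\sum_{j\ge0}e^{-(2j+1)^2\pi^2/4}<\frac1{5q}.$$

*Part (b).* All densities are taken with respect to the uniform probability measure. Put $K=n/(1000q)$. Then $2K\ge r$ and $K\ge2q$.

*Step 1: the masks agree below degree $q$.* For $B\subseteq[r]$, put
$$\hat\mu_y(B)=\mathbb E\prod_{i\in B}a_i=\mathbb E(-\cos\varphi)^{|B|}.$$
For both labels, $\mathbb E\,e^{\mathrm ip\varphi}=0$ for all integers $p$ with $0<|p|<q$. Hence $\hat\mu_0(B)=\hat\mu_1(B)$ whenever $|B|<q$.

*Step 2: one group.* Let $g\le2^{2K}$ be a probability density on $\{\pm1\}^{n'}$, where $n'\ge n/2$. Draw $x$ from $g$, and let $I$ be an independent uniform $r$-tuple of distinct indices. Given $I$, the vector $x_Ia$ has density
$$g_{I,y}=\sum_{B\subseteq[r]}\hat\mu_y(B)\,\hat g(I_B)\,\chi_B ,$$
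where $\chi_B$ is the product of the coordinates in $B$. We claim that
$$\mathbb E_I\|g_{I,0}-g_{I,1}\|_1\le3\cdot4^{-q}.\tag{1}$$

For $1\le p\le r$, apply Fact 3 with $\rho=p/(2K)\le1$. Since $\mathbb Eg^{1+\rho}\le2^{2K\rho}=2^p$, we get
$$\sum_{|S|=p}\hat g(S)^2\le\rho^{-p}4^p=(8K/p)^p .$$
If $|B|=p$, then $I_B$ is a uniform $p$-subset. Using $\binom{n'}p\ge(n'/p)^p$,
$$\mathbb E_I\,\hat g(I_B)^2\le(8K/n')^p\le(16K/n)^p .$$
For $p\ge q$ we also have $\binom rp\le(er/p)^p\le(eq)^p$. Now $16eqK/n=16e/1000<1/16$. Parseval's identity and Step 1 give
$$\mathbb E_I\|g_{I,0}-g_{I,1}\|_2^2\le4\sum_{p\ge q}16^{-p}\le9\cdot16^{-q}.$$
The Cauchy–Schwarz inequality proves (1).

*Step 3: all groups.* Let $g$ be a function on $\{\pm1\}^n$ with $0\le g\le2^K$ and $\mathbb Eg\le1$. Let $\nu_y(g)$ be the measure on queries obtained by giving $x$ the possibly unnormalized density $g$. We claim that
$$\|\nu_0(g)-\nu_1(g)\|_1\le5m\,4^{-q}.\tag{2}$$

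Change the mask law from $\mu_0$ to $\mu_1$ one group at a time. At the step for group $j$, reveal the indices of the other groups and the values $z$ of $x$ on those indices. The signs of the other groups are produced from $z$ by the same random rule before and after the step. So replacing those signs by $z$ can only increase the $L^1$ distance.

Let $g_z$ be the restriction of $g$ to the remaining $n'\ge n/2$ coordinates, and put $\alpha_z=\mathbb Eg_z$. The distance for this step is at most the average, over the other indices and over uniform $z$, of the one-group distance for $g_z$. There are two cases.

- If $\alpha_z<2^{-K}$, the one-group distance is at most $2\alpha_z\le2\cdot4^{-q}$.
- Otherwise $g_z/\alpha_z$ is a probability density bounded by $2^{2K}$. By (1), the distance is at most $3\alpha_z4^{-q}$.

The average of $\alpha_z$ is $\mathbb Eg\le1$. So each step costs at most $5\cdot4^{-q}$, which proves (2).

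*Step 4: from entropy to a bounded density.* Let $f_V$ be the density of $x$ given $V$. Then
$$\mathbb E\log f_V(x)=n-\mathsf H(x\mid V)\le\eta n .$$
The negative part of $\log f_V(x)$ has mean at most $\max_{0<z\le1}z\log(1/z)<1$. By Markov's inequality,
$$\Pr[f_V(x)>2^K]\le\frac{\eta n+1}K=1000\,q\,(\eta+1/n).$$

For each value of $V$, apply (2) to $g=f_V\mathbf 1[f_V\le2^K]$. On average over $V$, the discarded part has the mass just bounded, for each label. Total variation is half the $L^1$ distance, so it is at most $1000q(\eta+1/n)+\frac52m4^{-q}$. Since $m\le n/32$, the claim follows. □

### A.5 Theorem 2

Take $q=\lceil\log N\rceil$ and $L=\lceil10^4qb/\gamma\rceil$, with $n$ as in §4 and $r,m$ as in §5.3.

For $C_\gamma$ large enough, the hypothesis gives $n\ge L^2$. We also have $N\le16Ln$, and hence $N\le16n^{3/2}$. Since $N\ge C_\gamma$, enlarging $C_\gamma$ ensures that $q\ge4$, $n\ge500q^3/\gamma$ and $N\ge2/\gamma$.

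Let $\mathcal D_y$ be the law of the head of §4 when the query is drawn from $X_t$ with label $y$. These laws do not depend on any summary.

*Part (a).* The count $Z$ is binomial with $m$ trials. Its success probability is bounded in Lemma 3(a). Chebyshev's inequality gives
$$\Pr_{\mathcal D_0}\Big[Z>\frac m{3q}\Big]\le\frac{12q}m,\qquad 
\Pr_{\mathcal D_1}\Big[Z<\frac{2m}{3q}\Big]\le\frac{12q}m .$$
Since $m\ge n/(4q^2)$, both bounds are at most $\gamma$. By Lemma 1, part (a) holds with
$$\Delta=\frac{hm}{3q(N-1)},\qquad\theta=d_*+\Delta .$$

To bound $\Delta$, note that $\min\{\delta,1/(L+1)\}\ge b\,\bar\delta(b)/(L+1)$. So
$$h\ge\frac{b\,\bar\delta(b)}{6L^2}.\tag{3}$$
Consequently,
$$\Delta\ge\frac{h}{192\,q^3L}\ge\frac{b\,\bar\delta(b)}{1152\,q^3L^3}\ge\frac{c_\gamma\,\bar\delta(b)}{b^2\log^6N}.$$

*Part (b).* Fix the shared string. Since $n\ge L^2$, Lemma 2 holds with $\eta\le4b/L$. By Lemma 3(b), the two laws of $(V,Q)$ are within total variation distance
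$$\frac{4000\,qb}L+\frac{1000\,q}n+n4^{-q}\le0.4\gamma+0.1\gamma+\frac1N\le\gamma .$$
The messages are a function of $(V,Q)$, so the same bound holds for them.

*AUC.* By (a), independent draws from the two classes are ranked correctly by $d$ with probability at least $(1-\gamma)^2$. Now take any score computed from the messages. By (b), replacing the draw from $\mathcal D_1$ by a second draw from $\mathcal D_0$ changes its AUC by at most $\gamma$. After that replacement the AUC is $1/2$. □

### A.6 Theorem 1 and Corollary 1

*Part (a).* Apply Proposition 2 with $s=\Theta(b/\Lambda^4)$, and use $\bar\delta(s)\le(b/s)\,\bar\delta(b)$. In positive degree, use the better of that estimate and the message-free estimate in part (d), which is valid for every $N$.

*Part (b).* Apply Theorem 2 with $\gamma=1/10$. Suppose an estimator has error below $\Delta/2$ with probability at least $2/3$. Comparing its output with $\theta+\Delta/2$ identifies each label with probability at least $2/3-\gamma$. The two laws of the messages and shared string are then at total variation distance at least $1/3-2\gamma>\gamma$. This contradicts Theorem 2(b).

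*Part (c) and Corollary 1.* Use §4 with $L=50b$ and $m=r=1$. The hypothesis $N\ge10^6b^3$ gives $n\ge2500b^2$, so Lemma 2 holds with $\eta\le0.08$. Let the query be the single pair $(I,+1)$, where $I$ is uniform and independent of everything else. Then $Z$ determines $X_{It}$.

Suppose that, with probability at least $2/3$, an estimator computes $d$ exactly or finds $\mathrm{dgm}_0$ with error below $h/2$. By Lemma 1, its output and $t$ then determine $Z$. Fix a shared string for which the success probability over our random head is at least $2/3$.

Now $X_{It}$ can be guessed from $(V,I)$ with error probability at most $1/3$. Fano's inequality gives $\mathsf H(X_{It}\mid V,I)<0.919$. On the other hand,
$$\mathsf H(X_{It}\mid V,I)=\frac1n\sum_i\mathsf H(X_{it}\mid V)\ge\frac{\mathsf H(X_t\mid V)}n\ge0.92 .$$
This contradiction proves the corollary and shows that $\mathrm{err}_0\ge h/2$. By (3), $h=\Omega(\bar\delta(b)/b)$.

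*Part (d), upper bound.* Fix $\kappa>0$. Output the diagram that has, for each multiple of $\kappa$ in $[0,1]$, $2^N$ copies of the bar of length $\delta/2$ centered there.

The true diagram has at most $2^N$ bars. They lie in $[0,1]$ and have length at most $\delta$, by Fact 1(c). Match each true bar of length at least $\delta/2$ to its own copy with the nearest center. This costs at most $\delta/4+\kappa$. Match all other bars of both diagrams to the diagonal, at cost at most $\delta/4$. Let $\kappa\to0$.

*Part (d), lower bound.* Put $n=75b$. Let $B\in\{0,1\}^{n\times n}$ and $(I,J)\in[n]^2$ be uniform and independent, and write $|B|$ for the number of ones in $B$.

Define a graph $\Gamma$ on $x_0,\dots,x_n,y_0,\dots,y_n,z$. Join $x_i$ to $y_j$ if $i=0$, $j=0$ or $B_{ij}=1$. Join $z$ to $x_I$ and $y_J$. Without $z$, the graph is connected and bipartite, with first Betti number $|B|$. Adding $z$ creates either one filled triangle or one new loop. So the clique complex of $\Gamma$ has
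$$\beta_1=|B|+1-B_{IJ}.$$

Next add $k-1$ pairs of vertices, joining each new vertex to every vertex except its partner. This suspends the clique complex $k-1$ times. The resulting graph has $2n+2k+1$ vertices and $\beta_k=|B|+1-B_{IJ}$.

Place these vertices at fixed non-sink positions. Give every edge the weight
$$w=\min\{\delta,1/(2n+2k)\},$$
and put all remaining attention on the diagonal. This defines a head in $\mathcal A_N(\delta)$. Its degree-$k$ barcode consists of $\beta_k$ copies of $[1-w,1)$. Barcodes of this form with different multiplicities are at distance $w/2$. So an estimate with error below $w/4$ determines $\beta_k$.

Suppose such an estimator succeeds with probability at least $2/3$, and fix the shared string by averaging. Given $B$, each of $x_1,\dots,x_n,y_1,\dots,y_n$ has only two possible messages, according to whether it is joined to $z$. The messages of all other tokens depend only on $(I,J)$.

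Let $Y$ record both messages of each of these $2n$ tokens, together with $|B|$. Then $Y$ is a function of $B$ with at most $4nb+2n\le6nb$ bits. From $(Y,I,J)$ one can guess $B_{IJ}$ with error probability at most $1/3$. By subadditivity and Fano's inequality,
$$n^2-6nb\le\mathsf H(B\mid Y)\le n^2\,\mathsf H(B_{IJ}\mid Y,I,J)<0.919\,n^2 .$$
This forces $n<6b/0.081<75b$, a contradiction. Hence $\mathrm{err}_k\ge w/4$. □
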